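\documentclass[11pt,oneside,a4paper]{article}
\usepackage[top=1in, bottom=1in, left=0.85in, right=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\AvgQ}{\mathrm{AvgQLen}}
\newcommand{\MaxQ}{\mathrm{MaxQLen}}

\title{A Short Proof of the Regret-Queue Length Tradeoff\\in Online Learning for Two-Sided Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a platform that prices and matches queues of customers and servers without knowing their demand and supply curves. Yang, Varma, and Ying \cite{YVY} showed that their probabilistic two-price policy attains $\tilde O(T^{1-\gamma})$ regret, $\tilde O(T^{\gamma/2})$ average queue length, and maximum queue length $T^\gamma$ for $\gamma\in(0,1/6]$. We give a short, self-contained proof of their theorem, for the same algorithm and all the parameter choices they allow. The main step is to charge each arrival its shadow price. The charges nearly cancel over time, and the remaining loss is nonnegative and smooth, so a price change of size $\alpha$ can at most double it and add $O(\alpha^2)$. A single drift inequality then supplies every estimate on the queues. The proof does not need the quadratic growth assumption of \cite{YVY}. When that assumption holds, a few more lines extend the tradeoff to $\gamma\in(0,2/7]$.
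\end{abstract}

\section{Introduction}

We consider a market in which several types of customers and servers wait in queues placed at the vertices of a bipartite graph. The platform controls the arrival rates through prices and removes compatible pairs by matching them. It wants high profit and short queues, and it has to learn how arrivals respond to prices while the market runs.

Varma, Bumpensanti, Maguluri, and Wang \cite{VBMW} studied this market with known curves. They showed that a two-price policy with a perturbation of size $\alpha$ keeps the queues at order $1/\alpha$ and loses order $\alpha^2$ in profit per unit time. Yang and Ying \cite{YY} handled unknown curves by combining zero-order gradient ascent with bisection. Yang, Varma, and Ying \cite{YVY} joined the two ideas by applying the perturbation at random, and proved that the same tradeoff can be attained while learning.

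The difficulty in their theorem is to show that the perturbation still costs $\alpha^2$, and not $\alpha$, when the perturbed prices are not optimal. The proof in \cite{YVY} expands the arrival rates in the prices and then expands the profit in the arrival rates. The first-order term is split in two. One part is controlled by the KKT conditions and a drift computation that follows the perturbations through the queues. The other requires the iterates to approach the optimum, which is obtained from a quadratic growth assumption.

Our proof never estimates that first-order term. Let $\kappa$ be the vector of marginal profits at the fluid optimum. Its entries at the two ends of a link sum to zero. We may therefore add $\ip{\kappa}{\lambda}$ to the loss of every slot, where $\lambda$ is the vector of arrival rates, and only the agents left unmatched at the end affect the total. The corrected loss $\Phi$ is smooth, and it is nonnegative even at unbalanced rates. Hence
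\[
\Phi(y+\zeta)\le \Phi(y+\zeta)+\Phi(y-\zeta)\le 2\Phi(y)+O(\|\zeta\|^2).
\]
Take $y$ to be the rates that the learner intends and $y+\zeta$ the actual rates. The loss of a slot is then at most twice the optimization error plus $O(\alpha^2)$, unless some queue is at its threshold.

\subsection{Related Work}

The theorem and the algorithm are due to \cite{YVY}, which contains the only proof we know of. The matching rule, the gradient method, and the bisection come from \cite{YY}. Our Lemmas~\ref{lem:track} and~\ref{lem:grad} are versions of lemmas of \cite{YY}, and the induction behind the former is the one for which their search intervals were designed. Lemma~\ref{lem:drift} is the quadratic drift argument for MaxWeight \cite{TE}, as used in \cite{VBMW,YY,YVY}. We prove all three in full.

The other ingredients also have precedents. Multipliers are used to cancel a first-order loss in \cite{VBMW,YVY}, and the idea of expressing regret through dual prices and queue lengths is familiar in dynamic matching \cite{KAG,Gupta}. The displayed inequality is a form of the self-bounding property of nonnegative smooth functions \cite{SST}. The analysis of the gradient steps follows \cite{Zinkevich,ADX}. Corollary~\ref{cor:better} rests on the known fact that gradient bias enters quadratically under a curvature condition \cite{AS}. Our contribution is to apply self-bounding to the corrected loss, and to replace the analysis of random iteration lengths by a count of samples.

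\section{Problem Formulation}\label{sec:model}

We use the model of \cite{YY,YVY}, in a notation that treats the two sides alike. The bipartite graph has $n$ vertices, which are the customer and server queues, and $d$ links. Let $d_v$ be the degree of $v$ and let $B\in\{0,1\}^{n\times d}$ be the incidence matrix. We record a payment to a server as a negative price. Thus $F_v$ is the demand function if $v$ is a customer queue, and $F_v=-G_v$ is minus the supply function if $v$ is a server queue.

The queue lengths at the start of slot $t$ form the vector $Q(t)$, with $Q(1)=0$. The platform posts prices $p_v(t)$. Given the past and these prices, the arrivals $A_v(t)$ are independent Bernoulli variables with means $\lambda_v(t)=F_v^{-1}(p_v(t))$. Each match removes one agent from each end of a link. The expected profit of the slot is $h(\lambda(t))$, where $h(\lambda)\coloneqq\sum_v\lambda_vF_v(\lambda_v)$.

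\begin{assumption}\label{as:lip}
Each $F_v$ is a decreasing bijection from $[0,1]$ onto a price range $[p_{v,\min},p_{v,\max}]$. It is $L_v$-Lipschitz and its inverse is $L_v'$-Lipschitz.
\end{assumption}

\textbf{Baseline:} The fluid problem is to maximize $f(x)\coloneqq h(Bx)$ over the matching rates $x\in\R^d$ with $x\ge0$ and $Bx\le1$.

\begin{assumption}\label{as:conc}
Each function $s\mapsto sF_v(s)$ is concave.
\end{assumption}

\begin{assumption}\label{as:int}
For a known $a_{\min}\in(0,1)$, the fluid problem has a solution $x^*$ with positive entries such that $\lambda^*\coloneqq Bx^*$ satisfies $a_{\min}\le\lambda_v^*<1$ for all $v$.
\end{assumption}

\textbf{Objectives:} The three performance measures are
\begin{gather*}
\E[R(T)]=\E\sum_{t=1}^T\bigl(h(\lambda^*)-h(\lambda(t))\bigr),\\
\AvgQ(T)=\frac1T\,\E\sum_{t=1}^T\|Q(t)\|_1,\qquad
\MaxQ(T)=\max_{t\le T}\|Q(t)\|_\infty .
\end{gather*}

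\textbf{Notation:} The norm $\|\cdot\|$ is Euclidean. The positive constants $c,C$, and those in $O(\cdot)$, do not depend on $T$ and may change from line to line. The notation $\tilde O(\cdot)$ also hides powers of $\log T$.

\section{Main Results}

We prove the main theorem of \cite{YVY}. After the parameters are tuned, it says that the algorithm of Section~\ref{sec:alg} satisfies
\[
\E[R(T)]=\tilde O(T^{1-\gamma}),\qquad \AvgQ(T)=O(T^{\gamma/2}),\qquad \MaxQ(T)\le T^\gamma
\]
for every $\gamma\in(0,1/6]$. The statement for general parameters is Theorem~\ref{thm:main} in Appendix~\ref{app:formal}. Its complete proof is in Appendices~\ref{app:main}--\ref{app:grad}.

\textbf{Comparison with \cite{YVY}:} The original proof has three drift computations, bounds the lengths of iterations by Wald's lemma, estimates the distance from the iterates to $x^*$, and imports four lemmas from \cite{YY}. Ours has one drift computation and needs no bound on those lengths or that distance. Beyond elementary facts, it uses only Hoeffding's inequality.

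\textbf{Near-optimal tradeoff:} A separate lemma of \cite{YVY} shows that the exponents cannot be improved within a class of policies. It is not needed for Theorem~\ref{thm:main}. For completeness, Appendix~\ref{app:lower} gives a condensed form of their argument.

\begin{lemma}[\cite{YVY}]\label{lem:lower}
Consider a single link under Assumption~\ref{as:lip}, with both functions $sF_v(s)$ strongly concave and $x^*\in(0,1)$. Let $\gamma\in[0,1/2]$. If a policy satisfies $\sum_{t\le T}\E\|Q(t)\|^2\le T^{1+\gamma}$ and $\E\|Q(T+1)\|^2=o(T)$, then $\E[R(T)]=\Omega(T^{1-\gamma})$.
\end{lemma}

\section{Algorithm}\label{sec:alg}

This section restates the algorithm of \cite{YVY}. Its parameters are a step size $\eta\in(0,1)$, an exploration radius $\delta\in(0,r)$ with $r$ defined below, an accuracy $\epsilon\in(0,1/e)$, a price increment $\alpha>0$, and a threshold $q$. All of these may depend on $T$. We take $q$ to be a positive integer, since a real threshold acts as its ceiling. For a constant $\beta>0$, put
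\[
M=\lceil\log_2(1/\epsilon)\rceil,\qquad N=\lceil\beta\epsilon^{-2}\ln(1/\epsilon)\rceil .
\]

\textbf{Matching algorithm:} The arrivals of a slot are processed one at a time. An arrival is matched with an agent from a currently longest adjacent queue. If all adjacent queues are empty, it joins its own queue.

\textbf{Pricing algorithm:} Prices are set by the following three nested loops, which stop after slot $T$.

\subsection{Two-Point Zero-Order Method}

Let $\D=\{x\ge0: a_{\min}\le (Bx)_v\le1\text{ for all }v\}$. Fix a closed ball contained in $\D$, with center $x^\circ$ and radius $r>0$, and set
\[
\D'=(1-\delta/r)\D+(\delta/r)x^\circ .
\]
The shrunk set of \cite{YY,YVY} has this form, with $x^\circ_{ij}=(1+a_{\min})/(2\max\{d_i,d_j\})$ and $a_{\min}$ small enough. By convexity, every point within distance $\delta$ of $\D'$ lies in $\D$.

Iteration $k$ starts from $x(k)\in\D'$ and draws $u(k)$ uniformly from the unit sphere of $\R^d$. For each sign in turn, it runs a bisection search with the target rates $y^\pm(k)=B(x(k)\pm\delta u(k))$ and obtains prices $p^\pm(k)$. With $\Pi_{\D'}$ the Euclidean projection, it then sets
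\[
\hat g(k)=\frac{d}{2\delta}\bigl(\ip{y^+(k)}{p^+(k)}-\ip{y^-(k)}{p^-(k)}\bigr)u(k),\qquad
x(k+1)=\Pi_{\D'}\bigl(x(k)+\eta\hat g(k)\bigr).
\]

\subsection{Bisection Search Method}

A search keeps one price interval for each queue and has $M$ \emph{rounds}. In a round, each queue collects $N$ samples of its arrivals at the midpoint of its interval. It keeps the upper half of the interval if the sample mean exceeds its target, and the lower half otherwise. The search returns the midpoints used in round $M$.

For $k=1$ the starting intervals are given. For $k>1$ the starting interval of queue $v$ consists of the prices in its range\footnote{The pseudo-code in \cite{YVY} leaves implicit the restriction to the price range, outside which arrival rates are undefined. It also writes the maximum price for $\max|F_w|$; the two agree when the original prices are nonnegative. Otherwise \eqref{eq:e} is their definition with the terms regrouped.} that lie within $e_v$ of $p_v^\pm(k-1)$, where
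\begin{equation}\label{eq:e}
e_v=b_v\epsilon+L_v\sqrt d\,(2\delta+\eta\Gamma).
\end{equation}
Here, with $W_v=p_{v,\max}-p_{v,\min}$,
\[
b_v=2L_v(1+L_v'W_v),\qquad
\Lambda=\sum_w d_w\bigl(L_w+\max|F_w|\bigr),\qquad
\Gamma=d\Bigl(\Lambda+\frac{\epsilon}{\delta}\sum_w b_w\Bigr).
\]
Since $sF_w(s)$ is $(L_w+\max|F_w|)$-Lipschitz, $f$ is $\Lambda$-Lipschitz on $\D$.

\subsection{Probabilistic Two-Price Policy}

In slot $t$, a queue $v$ whose current midpoint is $p$ posts
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item the price $p$, if $Q_v(t)=0$;
\item either $p$ or $\min\{p+\alpha,p_{v,\max}\}$ according to a fresh fair coin, if $0<Q_v(t)<q$;
\item the price $p_{v,\max}$, which stops its arrivals, if $Q_v(t)\ge q$.
\end{itemize}
The value $A_v(t)$ is a sample if the posted price is $p$. The round ends as soon as every queue has at least $N$ samples, and each queue uses its first $N$.

\begin{thebibliography}{99}

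\bibitem{YVY}
Zixian Yang, Sushil Mahavir Varma, and Lei Ying.
Near-optimal regret-queue length tradeoff in online learning for two-sided markets.
In \emph{Advances in Neural Information Processing Systems 38}, 2025. arXiv:2510.14097.

\bibitem{VBMW}
Sushil Mahavir Varma, Pornpawee Bumpensanti, Siva Theja Maguluri, and He Wang.
Dynamic pricing and matching for two-sided queues.
\emph{Operations Research}, 71(1):83--100, 2023.

\bibitem{YY}
Zixian Yang and Lei Ying.
Learning-based pricing and matching for two-sided queues.
\emph{Stochastic Systems}, 16(1):22--43, 2026. arXiv:2403.11093.

\bibitem{TE}
Leandros Tassiulas and Anthony Ephremides.
Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks.
\emph{IEEE Transactions on Automatic Control}, 37(12):1936--1948, 1992.

\bibitem{KAG}
S\"uleyman Kerimov, Itai Ashlagi, and Itai Gurvich.
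On the optimality of greedy policies in dynamic matching.
\emph{Operations Research}, 2025.

\bibitem{Gupta}
Varun Gupta.
Greedy algorithm for multiway matching with bounded regret.
\emph{Operations Research}, 2024.

\bibitem{SST}
Nathan Srebro, Karthik Sridharan, and Ambuj Tewari.
Optimistic rates for learning with a smooth loss.
arXiv:1009.3896, 2010.

\bibitem{Zinkevich}
Martin Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{International Conference on Machine Learning}, pages 928--936, 2003.

\bibitem{ADX}
Alekh Agarwal, Ofer Dekel, and Lin Xiao.
Optimal algorithms for online convex optimization with multi-point bandit feedback.
In \emph{Conference on Learning Theory}, pages 28--40, 2010.

\bibitem{AS}
Ahmad Ajalloeian and Sebastian U. Stich.
On the convergence of SGD with biased gradients.
arXiv:2008.00051, 2020.

\bibitem{Hoeffding}
Wassily Hoeffding.
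Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\end{thebibliography}

\appendix

\section{Formal Statements of Theoretical Results}\label{app:formal}

\subsection{Assumptions}

We keep two further assumptions of \cite{YVY}.

\begin{assumption}[Initial Balance]\label{as:init}
We have $x(1)\in\D'$, and the given starting interval $[\underline p_v,\bar p_v]$ of each queue has length at most $2e_v$ and satisfies
\[
F_v^{-1}(\bar p_v)-\epsilon+\sqrt{d_v}\,\delta\ \le\ (Bx(1))_v\ \le\ F_v^{-1}(\underline p_v)+\epsilon-\sqrt{d_v}\,\delta .
\]
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
Each $F_v$ has a Lipschitz derivative.
\end{assumption}

\subsection{Theoretical Bounds}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:lip}--\ref{as:smooth}, suppose that $\epsilon<\delta$, that $\alpha$ is bounded, and that $\eta+\delta=o(\alpha)$ as $T\to\infty$. Then, for all large $T$,
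\begin{gather}
\E[R(T)]=O\left(\frac Tq+\frac{\log^2(1/\epsilon)}{\eta\epsilon^2}+T\Bigl(\frac\epsilon\delta+\eta+\delta\Bigr)+T\alpha^2+T^2\epsilon^{2\beta+2}\right),\label{eq:regret}\\
\AvgQ(T)=O\left(\frac1\alpha+qT\epsilon^{2\beta+2}\right),\qquad \MaxQ(T)\le q.\label{eq:queue}
\end{gather}
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\gamma\in(0,1]$ and $\theta=\min\{\gamma,1/6\}$. Take $q=\lfloor T^\gamma\rfloor$, $\epsilon=T^{-2\theta}$, $\eta=\delta=T^{-\theta}$, $\alpha=T^{-\theta/2}$, and $\beta=1/\theta-1$. Under Assumptions~\ref{as:lip}--\ref{as:smooth},
\[
\E[R(T)]=\tilde O(T^{1-\theta}),\qquad\AvgQ(T)=O(T^{\theta/2}),\qquad\MaxQ(T)\le T^\gamma .
\]
\end{corollary}

This is Corollary~1 of \cite{YVY}. It follows by substitution, since $\epsilon^{2\beta+2}=T^{-4}$ and $1/(\eta\epsilon^2)=T^{5\theta}\le T^{1-\theta}$.

\subsection{Discussion}

\textbf{Relation to Theorem 1 of \cite{YVY}:} That theorem takes $\alpha$ nonincreasing in $T$, $\epsilon<\delta$, and $\eta\epsilon/\delta+\eta+\delta+\epsilon=o(\alpha)$, so our conditions on the parameters hold. Put $P=T\epsilon^{\beta/2+1}+\epsilon^{\beta/2-1}\log(1/\epsilon)$. Its bound on the average queue length is $O(1/\alpha+qP/\alpha)$. Its regret bound is \eqref{eq:regret} with the last term replaced by
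\[
TP+q+\frac{\alpha\sqrt T\log(1/\epsilon)}{\epsilon\sqrt\eta}+T\alpha\Bigl(\sqrt\eta+\sqrt{\epsilon/\delta}+\sqrt\delta\Bigr).
\]
Since $T\epsilon^{2\beta+2}\le P$ and $\alpha$ is bounded, Theorem~\ref{thm:main} implies both bounds.

\textbf{Assumptions that are not needed:} The theorem in \cite{YVY} also assumes that $T\ge2MN$, that each $F_v^{-1}$ is smooth with derivative bounded away from zero, and that for a constant $\nu>0$,
\begin{equation}\label{eq:growth}
f(x^*)-f(x)\ge\tfrac\nu2\|x-x^*\|^2\qquad\text{for all }x\in\D'.
\end{equation}
Condition \eqref{eq:growth} fails for small $\delta$ whenever the graph has a cycle, because alternately raising and lowering $x^*$ around the cycle leaves $Bx^*$ unchanged. Theorem~\ref{thm:main} covers such graphs.

\textbf{Range of $\gamma$:} When \eqref{eq:growth} does hold, a different tuning of the same algorithm lowers the best regret bound from $\tilde O(T^{5/6})$ to $\tilde O(T^{5/7})$. The proof is in Appendix~\ref{app:better}.

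\begin{corollary}\label{cor:better}
Let $\gamma\in(0,2/7]$. Take $q=\lfloor T^\gamma\rfloor$, $\alpha=T^{-\gamma/2}$, $\eta=\delta=\alpha/\log T$, $\epsilon=\delta^2$, and $\beta=1/\gamma$. Under Assumptions~\ref{as:lip}--\ref{as:smooth} and \eqref{eq:growth},
\[
\E[R(T)]=\tilde O(T^{1-\gamma}),\qquad\AvgQ(T)=O(T^{\gamma/2}),\qquad\MaxQ(T)\le T^\gamma .
\]
\end{corollary}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The proof uses one lemma for each of the bisection, the queues, and the gradient steps. They are proved in Appendices~\ref{app:track}--\ref{app:grad}.

\subsection{Stopping When Concentration Fails}

A completed round \emph{fails} if, for some queue, the sample mean differs by more than $\epsilon$ from the arrival rate at the midpoint. Let $\tau$ be the last slot of the first failed round, and let $\tau=T$ if no round fails. Let $\F_t$ be the history just before the coins and arrivals of slot $t$, including the current direction and midpoints. Then $\{t\le\tau\}\in\F_t$.

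Whether $A_v(t)$ is a sample is decided before its value is seen. We may therefore generate the first $N$ samples of a queue in a round from independent Bernoulli variables drawn, unseen, when the round begins. By Hoeffding's inequality \cite{Hoeffding}, their mean is more than $\epsilon$ from its expectation with probability at most $2\exp(-2N\epsilon^2)\le2\epsilon^{2\beta}$. At most $T/N$ rounds are completed, so
\begin{equation}\label{eq:fail}
\PP(\tau<T)\le 2n\epsilon^{2\beta}\,T/N=O(T\epsilon^{2\beta+2}).
\end{equation}

Let $k(t)$ be the iteration containing slot $t$, and let $K=k(\tau)$. Write $y(t)=Bx(k(t))$ for the intended rates and $\lambda'(t)$ for the rates at the current midpoints.

\begin{lemma}\label{lem:track}
For $t\le\tau$, we have $\|\lambda'(t)-y(t)\|=O(\eta+\delta)=o(\alpha)$. For $k<K$, we have
\begin{equation}\label{eq:value}
\bigl|\ip{y^\pm(k)}{p^\pm(k)}-f(x(k)\pm\delta u(k))\bigr|\le\epsilon\sum_w b_w .
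\end{equation}
\end{lemma}

\subsection{Bounding the Queue Lengths}

A queue gains at most one agent per slot, and gains none if it starts the slot with length $q$. Hence $\MaxQ(T)\le q$. Let $\chi_t$ be the indicator that $Q_v(t)=q$ for some $v$.

\begin{lemma}\label{lem:drift}
For all large $T$,
\[
\E\|Q(\tau+1)\|^2+\alpha\,\E\sum_{t\le\tau}\|Q(t)\|_1+q\,\E\sum_{t\le\tau}\chi_t=O(T).
\]
\end{lemma}

By the middle term, the slots up to $\tau$ contribute $O(1/\alpha)$ to $\AvgQ(T)$. The later slots contribute at most $nq\,\PP(\tau<T)$. With \eqref{eq:fail}, this proves \eqref{eq:queue}.

\subsection{Bounding the Regret Caused by Queue-Length Control}

Extend each function $sF_v(s)$ from $[0,1]$ to $\R$ by its tangent lines at $0$ and $1$. By Assumptions~\ref{as:conc} and~\ref{as:smooth}, $h$ is then concave on $\R^n$ and its gradient is $H$-Lipschitz for a constant $H$. Let $\kappa=\nabla h(\lambda^*)$. By Assumption~\ref{as:int}, $x^*$ is an interior maximizer of the fluid problem, so
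\[
B^\top\kappa=\nabla f(x^*)=0 .
\]
Define the corrected loss
\[
\Phi(\lambda)\coloneqq h(\lambda^*)-h(\lambda)+\ip{\kappa}{\lambda}.
\]
Since $\ip{\kappa}{Bx}=0$ for every $x$, we have $\Phi(Bx)=f(x^*)-f(x)$. The convex function $\Phi$ and its gradient vanish at $\lambda^*$, so $\Phi\ge0$ on $\R^n$. By smoothness, for all $y,\zeta\in\R^n$,
\begin{equation}\label{eq:double}
\Phi(y+\zeta)\le\Phi(y+\zeta)+\Phi(y-\zeta)\le2\Phi(y)+H\|\zeta\|^2 .
\end{equation}

A match subtracts a column of $B$ from the queue vector, so it does not change $\ip{\kappa}{Q}$. Thus $\ip{\kappa}{Q(\tau+1)}=\sum_{t\le\tau}\ip{\kappa}{A(t)}$. Taking expectations and using $\{t\le\tau\}\in\F_t$ gives
\begin{equation}\label{eq:identity}
\E\sum_{t\le\tau}\bigl(h(\lambda^*)-h(\lambda(t))\bigr)=\E\sum_{t\le\tau}\Phi(\lambda(t))-\E\ip{\kappa}{Q(\tau+1)} .
\end{equation}
The last term is $O(\sqrt T)$ by Lemma~\ref{lem:drift}.

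Put $\Delta_k=f(x^*)-f(x(k))\ge0$. If $t\le\tau$ and $\chi_t=0$, every posted price is within $\alpha$ of its midpoint. Then $\|\lambda(t)-y(t)\|=O(\alpha)$ by Assumption~\ref{as:lip} and Lemma~\ref{lem:track}, and \eqref{eq:double} gives
\[
\Phi(\lambda(t))\le2\Delta_{k(t)}+O(\alpha^2).
\]
Every other slot costs $O(1)$, as $h$ and $\Phi$ are bounded on $[0,1]^n$. The expected number of other slots is $O(T/q)+T\,\PP(\tau<T)$ at most, by Lemma~\ref{lem:drift}. Therefore
\begin{equation}\label{eq:reduce}
\E[R(T)]\le2\,\E\sum_{t\le\tau}(1-\chi_t)\Delta_{k(t)}+O\Bigl(T\alpha^2+\frac Tq+\sqrt T+T^2\epsilon^{2\beta+2}\Bigr).
\end{equation}

\subsection{Bounding the Regret during Optimization}

At the start of any slot, some queue has fewer than $N$ samples in the current round. Let $U_t$ be the indicator that at least one such queue gets a sample in slot $t$. A queue below the threshold gets a sample with probability at least $1/2$, so $1-\chi_t\le2\,\E[U_t\mid\F_t]$. A round has at most $nN$ slots with $U_t=1$, and an iteration has $2M$ rounds. Since $\Delta_{k(t)}$ is nonnegative and $\F_t$-measurable,
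\begin{equation}\label{eq:count}
\E\sum_{t\le\tau}(1-\chi_t)\Delta_{k(t)}\le2\,\E\sum_{t\le\tau}U_t\Delta_{k(t)}\le4nMN\,\E\sum_{k\le K}\Delta_k .
\end{equation}

\begin{lemma}\label{lem:grad}
We have $\displaystyle\E\sum_{k\le K}\Delta_k=O\Bigl(\frac1\eta+\frac{T}{MN}\Bigl(\frac\epsilon\delta+\eta+\delta\Bigr)\Bigr)$.
\end{lemma}

Insert \eqref{eq:count} and Lemma~\ref{lem:grad} into \eqref{eq:reduce}. Since $MN=O(\epsilon^{-2}\log^2(1/\epsilon))$ and $\sqrt T\le T\eta+1/\eta$, we obtain \eqref{eq:regret}. \qed

\section{Proof of Lemma~\ref{lem:track}}\label{app:track}

Say that an interval $[\underline p,\bar p]$ of queue $v$ \emph{brackets} a rate $s\in[0,1]$ if
\[
F_v^{-1}(\bar p)-\epsilon\le s\le F_v^{-1}(\underline p)+\epsilon .
\]
Such an interval contains a price whose rate is within $\epsilon$ of $s$. Hence
\begin{equation}\label{eq:bracket}
|p-F_v(s)|\le\bar p-\underline p+L_v\epsilon\qquad\text{for all }p\in[\underline p,\bar p].
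\end{equation}
A round that does not fail preserves bracketing of the target $s$. Indeed, let $p$ be the midpoint. If the sample mean exceeds $s$, then $s\le F_v^{-1}(p)+\epsilon$ and $p$ becomes the lower endpoint. Otherwise $s\ge F_v^{-1}(p)-\epsilon$ and $p$ becomes the upper endpoint.

We show by induction that the starting intervals of every iteration $k\le K$ bracket their targets. For $k=1$ this is Assumption~\ref{as:init}, because $|(Bu)_v|\le\sqrt{d_v}$ for a unit vector $u$. Suppose it holds for some $k<K$. No round of iteration $k$ fails. After $M$ halvings, each interval therefore still brackets its target. It has length at most $W_v\epsilon$ and has $p_v^\pm(k)$ as an endpoint. By \eqref{eq:bracket} and $L_vL_v'\ge1$,
\[
|p_v^\pm(k)-F_v(y_v^\pm(k))|\le(W_v+L_v)\epsilon\le b_v\epsilon .
\]
Multiplying by $y_v^\pm(k)\in[0,1]$ and summing gives \eqref{eq:value}. As $f$ is $\Lambda$-Lipschitz, \eqref{eq:value} yields $\|\hat g(k)\|\le\Gamma$, and so $\|x(k+1)-x(k)\|\le\eta\Gamma$. Each target thus moves by at most $\sqrt d\,(2\delta+\eta\Gamma)$. By \eqref{eq:e},
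\[
|p_v^\pm(k)-F_v(y_v^\pm(k+1))|\le e_v .
\]
The next starting interval therefore contains the exact price of its target, which completes the induction.

Consequently, in every slot $t\le\tau$, each interval brackets its target and has length at most $2e_v$. By \eqref{eq:bracket},
\[
|\lambda_v'(t)-y_v(t)|\le L_v'(2e_v+L_v\epsilon)+\sqrt d\,\delta .
\]
Since $\epsilon<\delta$, we have $\Gamma=O(1)$, and the right side is $O(\eta+\delta)$. \qed

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

An agent joins a queue only when all adjacent queues are empty, so two adjacent queues are never both nonempty. In a state $Q$, let $m_v$ be the largest length of a queue adjacent to $v$. Then $Q_v=0$ or $m_v=0$. In either case, processing an arrival at $v$ changes $\|Q\|^2$ by exactly $1+2(Q_v-m_v)$.

Fix $t$ and work on the event $\{t\le\tau\}$. Write $Q=Q(t)$, $x=x(k(t))$, $y=Bx$, and $\bar\lambda_v=\E[A_v(t)\mid\F_t]$. For each link $(i,j)$ we have $Q_i\le m_j$ and $Q_j\le m_i$. Hence
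\[
\sum_v y_v(Q_v-m_v)=\sum_{(i,j)}x_{ij}\,(Q_i-m_j+Q_j-m_i)\le0 .
\]
Queue lengths move by at most $n$ during a slot, so
\begin{align*}
\E\bigl[\|Q(t+1)\|^2-\|Q\|^2\bigm|\F_t\bigr]
&\le C+2\sum_v\bar\lambda_v(Q_v-m_v)\\
&\le C+2\sum_v(\bar\lambda_v-y_v)(Q_v-m_v).
\end{align*}
We bound each summand using $y_v\ge a_{\min}$ and $\lambda_v'(t)=y_v+o(\alpha)$, which holds uniformly by Lemma~\ref{lem:track}.
\begin{itemize}[leftmargin=*]
\item If $Q_v=0$, then $\bar\lambda_v=\lambda'_v(t)$, and the summand is at most $o(\alpha)\|Q\|_1$.
\item If $0<Q_v<q$, then $m_v=0$. The higher price is posted with probability $1/2$, and it lowers the rate by at least $\min\{\alpha/L_v,\lambda_v'(t)\}$. The summand is at most $\bigl(o(\alpha)-\frac12\min\{\alpha/L_v,a_{\min}\}\bigr)Q_v$.
\item If $Q_v=q$, then $m_v=0$ and $\bar\lambda_v=0$. The summand is at most $-a_{\min}q=-\frac12a_{\min}(Q_v+q)$.
\end{itemize}
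As $\alpha$ is bounded, it follows that for all large $T$,
\[
\E\bigl[\|Q(t+1)\|^2-\|Q(t)\|^2\bigm|\F_t\bigr]\le C-c\alpha\|Q(t)\|_1-cq\chi_t\qquad\text{on }\{t\le\tau\}.
\]
Multiply by the indicator of $\{t\le\tau\}$, take expectations, and sum over $t\le T$. The left side telescopes to $\E\|Q(\tau+1)\|^2$. \qed

\section{Proof of Lemma~\ref{lem:grad}}\label{app:grad}

Let $z=(1-\delta/r)x^*+(\delta/r)x^\circ\in\D'$. Then $\|z-x^*\|=O(\delta)$. Since $f$ is smooth and $\nabla f(x^*)=0$, we have $f(x^*)-f(z)=O(\delta^2)$. Define
\[
g(k)=d\,\ip{\nabla f(x(k))}{u(k)}\,u(k),\qquad \xi=\delta+\epsilon/\delta .
\]
The event $\{k\le K\}$ says that the first $k-1$ iterations end before slot $T$ with no failed round. Both this event and $x(k)$ are determined before $u(k)$ is drawn, and $\E[d\,u(k)u(k)^\top]$ is the identity matrix. By concavity,
\[
\E\sum_{k\le K}\bigl(f(z)-f(x(k))\bigr)\le\E\sum_{k\le K}\ip{\nabla f(x(k))}{z-x(k)}=\E\sum_{k\le K}\ip{g(k)}{z-x(k)} .
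\]
The term $k=K$ is $O(1)$. For $k<K$, Taylor's formula and \eqref{eq:value} give $\|\hat g(k)-g(k)\|=O(\xi)$. Also, projection onto $\D'$ does not increase the distance to $z$, so
\[
\ip{\hat g(k)}{z-x(k)}\le\frac{\|x(k)-z\|^2-\|x(k+1)-z\|^2}{2\eta}+\frac\eta2\|\hat g(k)\|^2 .
\]
Summing over $k<K$ and combining these estimates, we get
\begin{equation}\label{eq:ogd}
\E\sum_{k\le K}\Delta_k\le\frac C\eta+\E\sum_{k<K}C\bigl(\delta^2+\eta\|\hat g(k)\|^2+\xi\|z-x(k)\|\bigr).
\end{equation}
Each summand on the right is $O(\eta+\xi)$, because $\|\hat g(k)\|\le\Gamma=O(1)$ and $\D$ is bounded. There are at most $T/(2MN)$ summands, since a completed iteration takes at least $2MN$ slots. \qed

\section{Proof of Corollary~\ref{cor:better}}\label{app:better}

The parameters satisfy the conditions of Theorem~\ref{thm:main}, and $\epsilon^{2\beta+2}\le T^{-2}$. The queue bounds follow from \eqref{eq:queue}.

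Let $s_k=\|x(k)-x^*\|$, so that $s_k^2\le2\Delta_k/\nu$ by \eqref{eq:growth}. Since $\|\nabla f(x(k))\|=O(s_k)$, both $\|\hat g(k)\|$ and $\|z-x(k)\|$ are $O(s_k+\xi)$ for $k<K$. Each summand on the right of \eqref{eq:ogd} is therefore $O(\eta s_k^2+\xi s_k+\xi^2)$. By the AM--GM inequality and $\eta\to0$, it is at most $\Delta_k/2+O(\xi^2)$ for large $T$. Moving the terms $\Delta_k/2$ to the left gives
\[
MN\,\E\sum_{k\le K}\Delta_k=O\bigl(MN/\eta+T\xi^2\bigr)=\tilde O\bigl(T^{5\gamma/2}+T^{1-\gamma}\bigr),
\]
where we used $\xi=2\delta$. For $\gamma\le2/7$, both $5\gamma/2$ and $1/2$ are at most $1-\gamma$. The regret bound now follows from \eqref{eq:reduce} and \eqref{eq:count}. \qed

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

Call the two queues $1$ and $2$, and put $S=\sum_{t\le T}\E\|\lambda(t)-\lambda^*\|^2$. Since $x^*$ is an interior maximizer, $h$ has a supergradient $\kappa$ at $\lambda^*$ with $\kappa_1+\kappa_2=0$. Define $\Phi$ with this $\kappa$. Strong concavity gives $\Phi(\lambda)\ge c\|\lambda-\lambda^*\|^2$ on $[0,1]^2$. Identity \eqref{eq:identity} holds for every policy with $T$ in place of $\tau$, so
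\[
\E[R(T)]\ge cS-o(\sqrt T).
\]
The difference $Z(t)=Q_1(t)-Q_2(t)$ satisfies $|Z(t)|\le\|Q(t)\|$ and has increments $A_1(t)-A_2(t)$. Given the past and the rates $\lambda=\lambda(t)$, the expected increment of $Z^2$ is
\[
\lambda_1+\lambda_2-2\lambda_1\lambda_2+2Z(t)(\lambda_1-\lambda_2)\ \ge\ 2x^*(1-x^*)-C(1+|Z(t)|)\,\|\lambda-\lambda^*\| .
\]
Summing over $t$ and applying the Cauchy--Schwarz inequality,
\[
o(T)=\E[Z(T+1)^2]\ge2x^*(1-x^*)T-C\sqrt{T^{1+\gamma}S}.
\]
Thus $S=\Omega(T^{1-\gamma})$. This dominates the term $o(\sqrt T)$ because $\gamma\le1/2$. \qed

\end{document}
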